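# A Lower Bound for Reward-Blind Regularization in Offline Reinforcement Learning with Weighted f-Divergence

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted $f$-divergence regularization is meant to let an offline reinforcement learning (RL) agent adapt its regularizer to the rewards. We study how much such adaptation can gain in tabular MDPs with known transitions, when the agent must match the best $\chi^2$-regularized value over a finite class $\mathcal K$ of weights. Optimizing the weights jointly with the policy amounts to using a penalty that ignores the rewards, and we prove a lower bound for every such penalty. On a family of large deterministic MDPs, with $n$ reward samples per state-action pair and coefficient $n^{-1/2}\le\alpha\le1$, its worst-case expected sampling error is $\Omega(1/(\alpha n\log n))$ for two candidate weights. For about $\log n$ candidates it is $\Omega(1/(\alpha n))$, which is tight. Choosing the weight on held-out data instead gives error $O(\varepsilon+\varepsilon^2/\alpha)$ at constant confidence, where $\varepsilon^2\asymp k_{\max}\log(2|\mathcal K|)/N$, $k_{\max}$ is the largest weight and $N$ is the *total* sample size. This requires $\alpha^2n$ to exceed a logarithmic multiple of the range of the nonzero weights, and it is optimal on the same family.

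## 1 Introduction

An offline RL agent cannot test its policy, so it must guard against errors in its estimate of the return. The usual safeguard is to maximize the estimated return minus a penalty. Divergences from the data distribution, count-based penalties and policy constraints all have this form, and none of them looks at the rewards.

The paper *Offline Reinforcement Learning via Weighted f-Divergence* (Anonymous), which we call the source paper, argues that this indifference to value is a weakness. It attaches a weight $k(s,a)$ to the divergence and learns $k$ together with the policy. Its guarantee is the sum of a regularization loss, which a good weight makes small, and a sampling error. This leaves two questions open. How small can the sampling error be if the agent is to obtain the regularization loss of the best weight? And does a regularizer have to depend on the rewards to achieve it?

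We answer both for the $\chi^2$-divergence in tabular MDPs with known transitions and noisy rewards. We first observe that the source paper's joint optimization is itself a reward-blind regularizer. Our main result is a lower bound for all such regularizers, including nonconvex, nonseparable and random ones. It holds in large deterministic MDPs with Bernoulli rewards and uniform data, and two candidate weights with disjoint supports suffice.

We then show that selecting the weight on held-out data removes the number of state-action pairs from the error, provided that every pair has enough samples. Along a sequence of MDPs that grows with $N$, every reward-blind regularizer has worst-case expected error $\Omega(1/(\log N\log\log N))$, while held-out selection has $O(\sqrt{\log N/N})$. The source paper is thus right that reward dependence can help, but its joint optimization does not obtain this gain.

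## 2 Preliminaries

**Markov decision process (MDP)** We consider a finite MDP with discount factor $\gamma$ and set of state-action pairs $\mathcal Z$. Action sets may vary with the state. A stationary policy $\pi$ has normalized visitation distribution $d^\pi$ and return $J(\pi)=\sum_z d^\pi(z)R(z)$.

The transitions and the initial distribution are known. For each $z\in\mathcal Z$, the dataset holds $n_z\ge n$ rewards in $[0,1]$ with mean $R(z)$, all independent. Put $N=\sum_z n_z$ and $d^D(z)=n_z/N$. We write $\hat R$ for the empirical means and $\hat J$ for the return under $\hat R$.

**Weighted divergence** A weight is a function $k\ge0$ on $\mathcal Z$ such that $q=k\,d^D$ is a probability distribution. With $f(x)=\frac12(x-1)^2$, the source paper's choice for finite MDPs, the weighted divergence is
$$D^k(\pi)=\mathbb E_{d^D}\Big[k\,f\Big(\frac{d^\pi}{k\,d^D}\Big)\Big]=\frac12\sum_z\frac{(d^\pi(z)-q(z))^2}{q(z)}.$$
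Here $0/0=0$, and $x/0=\infty$ for $x>0$.

We fix a finite class $\mathcal K$ of weights, each of which gives some policy a finite divergence. Let $k_{\max}$ be the largest value they take, and let $\kappa$ be its ratio to the smallest nonzero value. For $0<\delta\le1/5$, put
$$\ell=\log\frac{2|\mathcal K|}{\delta},\qquad \varepsilon=\sqrt{\frac{k_{\max}\,\ell}{N}}.$$

**Sampling error** For $\alpha>0$, define
$$J_\alpha=\max_{k\in\mathcal K}\max_\pi\big[J(\pi)-\alpha D^k(\pi)\big],\qquad \mathrm{Err}(\hat\pi)=J_\alpha-J(\hat\pi).$$
Thus $\mathrm{Err}(\hat\pi)$ is the least $\beta$ such that
$$J(\pi)-J(\hat\pi)\le\alpha D^k(\pi)+\beta\qquad\text{for all }\pi\text{ and all }k\in\mathcal K.\tag{1}$$
This is the form of the source paper's overall guarantee, with its regularization loss as the first term.

The source paper bounds $\beta$ through $J(\pi^*_{\alpha,k})-J(\hat\pi)$, where $\pi^*_{\alpha,k}$ is the regularized optimum. For the best $k$, that quantity is at least $\mathrm{Err}(\hat\pi)$, so our lower bounds apply to it too. Our upper bounds concern (1) only.

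## 3 Limits of Reward-Blind Regularization

### 3.1 Jointly learned weights are reward-blind

**Definition 1** (Reward-blind rule)**.** A rule is *reward-blind* if it returns
$$\hat\pi\in\arg\max_\pi\big[\hat J(\pi)-\Psi(\pi)\big],$$
where $\Psi\not\equiv\infty$ takes values in $\mathbb R\cup\{\infty\}$ and is chosen without access to the rewards or their distribution. The penalty may be random, and it may depend on the transitions, the counts, $\alpha$ and $\mathcal K$. Ties may be broken in any measurable way, even by using the rewards.

The source paper trains $k$ toward a clipped copy of the ratio $d^\pi/d^D$. These weights depend on the rewards, but the resulting rule still falls under Definition 1. Write $D^k_f$ for the weighted divergence with a general $f$.

**Proposition 1** (Learned weights)**.** *(i) Maximizing $\hat J(\pi)-\alpha D_f^k(\pi)$ jointly over $\pi$ and a fixed class of weights, normalized or not, is reward-blind.*

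*(ii) Let $f$ be convex and continuously differentiable on $[0,\infty)$, and let $\mathrm{clip}$ be the projection onto $[k_{\min},k_{\max}]\subset(0,\infty)$. Suppose that $\pi$ maximizes $\hat J-\alpha D^k_f$ and that $k=\mathrm{clip}(d^\pi/d^D)$. Then $\pi$ maximizes the reward-blind objective $\hat J(\pi)-\alpha\,\mathbb E_{d^D}[\tilde f(d^\pi/d^D)]$, where $\tilde f(x)=\int_1^x f'(s/\mathrm{clip}(s))\,ds$. (Proof in Appendix A.)*

### 3.2 A lower bound for every reward-blind rule

**The hard MDP** Fix integers $M\ge1$ and $m\ge2$, and set $\gamma=1-1/m$. The initial state has actions $0,\dots,M$, each with reward zero. Action $j$ leads to the first state of *room* $j$, a cycle of states $(j,1),\dots,(j,m)$. Each room state has two actions, $+$ and $-$, and both lead to the next state of the cycle. Every pair is sampled $n$ times, so $|\mathcal Z|=(M+1)(2m+1)$ and $N=n|\mathcal Z|$.

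A policy that enters room $j$ gives state $(j,i)$ visitation probability $p_i=(1-\gamma)\gamma^i/(1-\gamma^m)$. Since $1/4\le\gamma^m\le1/e$,
$$\sum_i p_i=\gamma\ge\frac12,\qquad \frac1{3m}\le p_i\le\frac2m.$$
Let $\pi_j$ enter room $j$ and then act uniformly. The class $\mathcal K$ consists of the $M+1$ weights $k_j=d^{\pi_j}/d^D$. Then $\kappa\le6$, $k_{\max}\le3(M+1)$ and $k_{\max}/N=1/(mn)$.

**Theorem 1** (Reward-blind lower bound)**.** *There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\ge n_0$, $m\ge Mn^2$ and $n^{-1/2}\le\alpha\le1$. For every reward-blind rule on the hard MDP, there are Bernoulli rewards under which*
$$\mathbb E\,\mathrm{Err}(\hat\pi)\ \ge\ \frac{c}{\alpha n}\min\Big\{1,\frac{M}{\log n}\Big\}\ =\ \frac{c\,|\mathcal Z|}{\alpha N}\min\Big\{1,\frac{M}{\log n}\Big\}.$$
*(Proof in Appendix B.)*

The transitions are deterministic, so their maximum-likelihood estimate is exact. Theorem 1 therefore also covers rules that estimate them.

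To see why the bound holds, note that matching $J_\alpha$ requires favoring actions that look better by about $n^{-1/2}$. A rule that does so raises its optimized objective by about $1/(\alpha n)$ in a room containing only noise. The same objective also decides which room to enter. A fixed penalty cannot cancel this bias, because the bias is absent when the rewards of the room are noiseless.

**Scope of the bound** The proof uses only comparators with $d^\pi/q\in[15/16,17/16]$ on the support of $q$. It therefore applies, with constants depending on $C$, to any $f$ with $f(1+u)\le Cu^2/2$ for $|u|\le1/16$. This includes the KL divergence and the source paper's relaxed $\chi^2$-divergence.

The long horizon is also inessential. One may take $\gamma=1/2$ and let action $j$ lead to a uniformly random state of room $j$, which is then absorbing. With these known transitions, $p_i=\gamma/m$ and the proof is unchanged.

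### 3.3 Analysis of joint optimization

With the coefficient halved, joint optimization attains the rate of Theorem 1.

**Theorem 2** (Joint optimization)**.** *In the setting of Section 2, let $(\hat\pi,\hat k)$ maximize $\hat J(\pi)-\frac\alpha2D^k(\pi)$ over policies and $k\in\mathcal K$. With probability at least $1-2\delta$,*
$$\mathrm{Err}(\hat\pi)\le\frac1{\alpha n}+2\varepsilon+\frac{2\varepsilon^2}{\alpha}.$$
*(Proof in Appendix C.)*

Under the conditions of Theorem 1, the choice $\delta=n^{-2}$ gives $\mathbb E\,\mathrm{Err}=O(1/(\alpha n))$, because $\mathrm{Err}\le1$ always. For $M\ge\log n$, the best worst-case error of a reward-blind rule on the hard MDP is thus $\Theta(|\mathcal Z|/(\alpha N))$. No other divergence, weight class or reward-blind penalty improves it by more than a constant factor.

### 3.4 Selection of k on held-out data

Suppose that every $n_z$ is even, and split the samples of each pair into two halves with empirical returns $\hat J_1$ and $\hat J_2$. For each $k\in\mathcal K$, compute
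$$\hat\pi_k\in\arg\max_\pi\Big[\hat J_1(\pi)-\frac\alpha2D^k(\pi)\Big].$$
*Held-out selection* returns the $\hat\pi_k$ with the largest score $\hat J_2(\hat\pi_k)-\varepsilon\sqrt{1+2D^k(\hat\pi_k)}$.

**Theorem 3** (Held-out selection)**.** *In the setting of Section 2 with even counts, assume that $\alpha^2n\ge64\kappa\log(2|\mathcal Z|/\delta)$. With probability at least $1-5\delta$, held-out selection satisfies*
$$\mathrm{Err}(\hat\pi)\le4\varepsilon+\frac{50\,\varepsilon^2}{\alpha}.$$
*(Proof in Appendix D.)*

The bound contains neither $|\mathcal Z|$ nor $\gamma$. On the hard MDP, at a small constant $\delta$, it is optimal up to a constant factor.

**Theorem 4** (Unrestricted lower bound)**.** *For every algorithm on the hard MDP with $m\ge Mn^2$, there are Bernoulli rewards under which, with probability at least $1/20$,*
$$\mathrm{Err}(\hat\pi)\ge\frac1{80}\sqrt{\frac{k_{\max}\log|\mathcal K|}{N}}.$$
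*(Proof in Appendix E.)*

## 4 Related Work

Stationary distribution correction with $f$-divergence regularization is due to Nachum et al. (2019) and J. Lee et al. (2021). Zhan et al. (2022) proved the sampling error of order $N^{-1/4}$ that the source paper adapts. That analysis allows unknown transitions and function approximation, which our upper bounds do not.

Zhao et al. (2025), Ji et al. (2026) and Liu (2026) obtain sharp rates for regularized objectives. Their criteria also charge the learned policy for its divergence, and their lower bounds hold for all algorithms. J. N. Lee et al. (2021) study model selection in batch policy optimization, including hold-out, and their impossibility result also applies to all algorithms. We know of no earlier separation in offline RL between all reward-blind penalties and unrestricted algorithms.

For selecting a single best action, fixed penalties are known to suffice. Count-based index rules are minimax optimal for bandits (Xiao et al., 2021). Fixed offsets are optimal up to a constant factor when the noise distributions are known (Mahdian et al., 2022). Theorem 1 concerns regularized comparators and unknown noise levels.

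The closest antecedents lie outside RL. Kearns et al. (1997) compared penalty-based model selection with cross-validation. Arlot (2008) proved that every dimension-based penalty loses a constant factor in heteroscedastic regression. Our example shares the idea that the right penalty depends on the noise level, but it allows arbitrary reward-blind penalties and its gap is polynomial in $N$. Even-Dar et al. (2008) proved a related limitation, in adversarial online learning, for algorithms that use only cumulative reward differences.

The bias we exploit is the optimizer's curse (Smith & Winkler, 2006), and sample splitting is a standard remedy (van Hasselt, 2010). Recovering a convex potential from the decisions it induces is the envelope argument familiar from Myerson (1981). The dimension count in Appendix D follows the degrees-of-freedom view of projections onto polyhedra (Meyer & Woodroofe, 2000).

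## 5 A Two-Weight Example

**Corollary 1.** *Take the hard MDP with $M=1$, $\alpha=1$ and $n=2\lceil500\log m\rceil$, and let $m\to\infty$. There are two candidate weights, and $k_{\max}\le5$. In the worst case over rewards, every reward-blind rule has*
$$\mathbb E\,\mathrm{Err}=\Omega\Big(\frac1{\log N\,\log\log N}\Big),$$
*whereas held-out selection with $\delta=1/N$ has $\mathbb E\,\mathrm{Err}\le O(\sqrt{\log N/N})$.*

*Proof.* Here $N=n(4m+2)$ and $k_{\max}=4+2/m$. For large $m$ we have $n\asymp\log N$ and $m\ge n^2$, so Theorem 1 gives the first claim. Moreover,
$$64\kappa\log(2|\mathcal Z|N)\le(768+o(1))\log m\le n.$$
Theorem 3 and $\mathrm{Err}\le1$ give the second claim. □

## 6 Conclusion and Future Work

On our hard family with at least $\log n+1$ weights, joint optimization of the weighted $\chi^2$-divergence is rate-optimal among reward-blind rules. When the counts meet the condition of Theorem 3, a reward-dependent choice of the weight replaces its error $|\mathcal Z|/(\alpha N)$ by $\sqrt{k_{\max}\log|\mathcal K|/N}$, and no algorithm improves this rate.

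Three questions remain open. We have not extended Theorem 3 to unknown stochastic transitions. For two weights, Theorems 1 and 2 differ by a factor $\log n$. Finally, penalties built from empirical variances are not reward-blind, and they might achieve the optimal rate without sample splitting.

## References

Anonymous. Offline reinforcement learning via weighted f-divergence. Manuscript under double-blind review.

S. Arlot. Choosing a penalty for model selection in heteroscedastic regression. arXiv:0812.3141, 2008.

E. Even-Dar, M. Kearns, Y. Mansour, and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.

D. Hsu, S. Kakade, and T. Zhang. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability*, 2012.

K. Ji, Q. Di, H. Zhao, Q. Zhao, and Q. Gu. On the optimal sample complexity of offline multi-armed bandits with KL regularization. arXiv:2605.02141, 2026.

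M. Kearns, Y. Mansour, A. Ng, and D. Ron. An experimental and theoretical comparison of model selection methods. *Machine Learning*, 1997.

J. Lee, W. Jeon, B. Lee, J. Pineau, and K.-E. Kim. OptiDICE: Offline policy optimization via stationary distribution correction estimation. *ICML*, 2021.

J. N. Lee, G. Tucker, O. Nachum, and B. Dai. Model selection in batch policy optimization. arXiv:2112.12320, 2021.

A. Liu. Offline KL-regularized reinforcement learning with stochastic transitions. arXiv:2611.17603, 2026.

M. Mahdian, J. Mao, and K. Wang. Regret minimization with noisy observations. arXiv:2207.09435, 2022.

M. Meyer and M. Woodroofe. On the degrees of freedom in shape-restricted regression. *Annals of Statistics*, 2000.

R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.

O. Nachum, B. Dai, I. Kostrikov, Y. Chow, L. Li, and D. Schuurmans. AlgaeDICE: Policy gradient from arbitrary experience. arXiv:1912.02074, 2019.

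J. Smith and R. Winkler. The optimizer's curse: Skepticism and postdecision surprise in decision analysis. *Management Science*, 2006.

H. van Hasselt. Double Q-learning. *NeurIPS*, 2010.

C. Xiao et al. On the optimality of batch policy optimization algorithms. arXiv:2104.02293, 2021.

W. Zhan, B. Huang, A. Huang, N. Jiang, and J. D. Lee. Offline reinforcement learning with realizability and single-policy concentrability. *COLT*, 2022.

Q. Zhao, K. Ji, H. Zhao, T. Zhang, and Q. Gu. Towards a sharp analysis of offline policy learning for f-divergence-regularized contextual bandits. arXiv:2502.06051, 2025.

## A Proof of Proposition 1

For (i), take $\Psi(\pi)=\alpha\inf_kD^k_f(\pi)$.

For (ii), the map $s\mapsto s/\mathrm{clip}(s)$ is continuous and nondecreasing, so $\tilde f$ is convex and differentiable. Both objectives are therefore concave on the polytope of visitation distributions. At $d^\pi$, both have gradient $\hat R-\alpha f'(w/\mathrm{clip}(w))$, where $w=d^\pi/d^D$. Hence they have the same first-order optimality condition at $d^\pi$. □

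## B Proof of Theorem 1

### B.1 The potential of a reward-blind rule

For a reward vector $x$ that vanishes at the initial state, define
$$c_j=\sum_ip_i\,\frac{x(j,i,+)+x(j,i,-)}2-\frac\gamma2,\qquad y_{ji}=\frac{x(j,i,+)-x(j,i,-)}2.$$
We write $(c,y)$ when $x=R$ and $(\hat c,\hat y)$ when $x=\hat R$.

For a policy, let $\lambda_j$ be its probability of entering room $j$, and let $v_{ji}=d^\pi(j,i,+)-d^\pi(j,i,-)$. Then $|v_{ji}|\le\lambda_jp_i$ and
$$J=\gamma/2+\lambda\cdot c+v\cdot y,\qquad \hat J=\gamma/2+\lambda\cdot\hat c+v\cdot\hat y.$$

The maximum in Definition 1 is attained, so $\Psi$ is bounded below and we may assume that $\inf\Psi=0$. Define
$$\Phi(b,y)=\sup_\pi\big[\lambda_0b+v\cdot y-\Psi(\pi)\big].$$
This function is convex, with $\Phi(0,0)=0$ and
$$0\le\Phi(b,y)-\Phi(0,y)\le b\qquad(b\ge0).\tag{2}$$
Changing $y$ to $y'$ within room $j$ changes $\Phi$ by at most $\sum_ip_i|y_{ji}-y'_{ji}|$. All expectations below include the randomness of $\Psi$.

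### B.2 The reward instances

Put
$$t=\frac1{8\sqrt n},\qquad \eta=n^{-3/2},\qquad \Gamma=\frac{t^2}{16\alpha}=\frac1{1024\,\alpha n}.$$
For $b\in[0,1/4]$, choose $I_b\subseteq\{1,\dots,m\}$ with $|\sum_{i\in I_b}p_i-\gamma/2-b|\le1/m$. This is possible because $p_i\le2/m$ and $\gamma/2+b\le\gamma$. We use three kinds of room.

- **Quiet at level $b$.** Both actions pay $1$ on $I_b$ and $0$ elsewhere. Here $|c_j-b|\le1/m$ and $y=\hat y=0$.
- **Noisy.** All rewards are $\mathrm{Ber}(1/2)$. Here $c_j=0$ and $y=0$. The $\hat y_{ji}$ are independent, and each is distributed as $1/(4n)$ times a sum of $2n$ independent uniform signs.
- **Signal with signs $\omega\in\{\pm\}^m$.** Off $I_0$, action $\omega_i$ pays $\mathrm{Ber}(t)$ and the other action pays $0$. On $I_0$, action $\omega_i$ pays $1$ and the other action pays $\mathrm{Ber}(1-t)$. Here $c_j=(1-t)(\sum_{I_0}p_i-\gamma/2)$ and $y_{ji}=\omega_it/2$. Also $\hat y_{ji}=\omega_iX_i$, with independent $X_i\sim\mathrm{Bin}(n,t)/(2n)$.

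An *instance of level $b$* has room $0$ quiet at level $b$. Each other room is quiet at level $0$, noisy or a signal room. Let $e_0$ be the unit vector of room $0$. In such an instance, $\|c-be_0\|_\infty\le1/m$, $\hat c_0=c_0$, and
$$\mathrm{Var}(\hat c_j)\le\sum_i\frac{p_i^2}{8n}\le\frac1{4mn}.$$
Since $m\ge Mn^2$, for $n\ge4$ we get
$$\mathbb E\|\hat c-be_0\|_\infty\le\frac1m+\sqrt{\frac M{4mn}}\le\eta.\tag{3}$$

Let $\beta$ be the supremum of $\mathbb E\,\mathrm{Err}(\hat\pi)$ over Bernoulli rewards, and put $B=\beta+2\eta$. The all-zero rewards show that $\beta\ge0$. From now on, $(\lambda,v)$ refers to $\hat\pi$.

**Lemma 1.** *In an instance of level $b$:*

*(a) $\mathbb E[\lambda_0b+v\cdot y]\ge b-B$.*

*(b) If $b=0$ and there is a signal room, then $\mathbb E[v\cdot y]\ge\Gamma-B$.*

*(c) For every bounded, possibly random, $(b',y')$,*
$$\mathbb E\,\Phi(b',y')\ge\mathbb E\big[\Phi(b,\hat y)+\lambda_0(b'-b)+v\cdot(y'-\hat y)\big]-B.$$

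*Proof.* We have $J(\hat\pi)\le\gamma/2+\lambda_0b+v\cdot y+1/m$. The pair $(\pi_0,k_0)$ gives $J_\alpha\ge\gamma/2+b-1/m$, which proves (a).

For (b), enter the signal room $j$ and play $\omega_i$ with probability $(1+\theta)/2$, where $\theta=t/(2\alpha)\le1/16$. This policy has $D^{k_j}=\gamma\theta^2/2$. Hence
$$J_\alpha\ge\frac\gamma2-\frac1m+\gamma\Big(\frac{\theta t}2-\frac{\alpha\theta^2}2\Big)\ge\frac\gamma2-\frac1m+\Gamma,$$
and (b) follows in the same way.

For (c), replacing $\hat c$ by $be_0$ changes the objective of every policy by at most $\|\hat c-be_0\|_\infty$. Since $\hat\pi$ is a maximizer,
$$\lambda_0b+v\cdot\hat y-\Psi(\hat\pi)\ge\Phi(b,\hat y)-2\|\hat c-be_0\|_\infty.$$
Combine this with $\Phi(b',y')\ge\lambda_0b'+v\cdot y'-\Psi(\hat\pi)$ and (3). □

Let $Y^{(j)}$ be distributed as $\hat y$ when rooms $1,\dots,j$ are noisy and all other rooms are quiet. We bound $\mathbb E\,\Phi(0,Y^{(M)})$ from both sides.

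### B.3 Each noisy room raises the potential

**Lemma 2.** *For $n\ge n_0$ and $1\le j\le M$,*
$$\mathbb E\,\Phi(0,Y^{(j)})\ge\mathbb E\,\Phi(0,Y^{(j-1)})+\Gamma-3B.$$

*Proof.* Let $\omega$ be uniformly random and independent of everything else. For $x\in\mathbb R^m$, let $\omega x$ have entries $\omega_ix_i$ in room $j$ and zeros elsewhere. Define
$$G(x)=\mathbb E\,\Phi(0,Y^{(j-1)}+\omega x).$$
The function $G$ is convex and even in each coordinate. It is therefore coordinatewise nondecreasing on $[0,\infty)^m$. It also satisfies $|G(x)-G(x')|\le\sum_ip_i|x_i-x_i'|$.

Take the instance of level $0$ in which rooms $1,\dots,j-1$ are noisy, room $j$ has signal $\omega$, and the rest are quiet. Apply Lemma 1(c) with $(b',y')=(0,\hat y+y)$, then Lemma 1(b), and average over $\omega$. This gives
$$\mathbb E\,G\big(X+\tfrac t2\mathbf 1\big)\ge\mathbb E\,G(X)+\Gamma-2B\ge G(0)+\Gamma-2B.\tag{4}$$

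By the Chernoff bound, $\Pr(X_i>t)\le e^{-nt/3}=e^{-\sqrt n/24}$, which is at most $\eta$ for $n\ge n_0$. Since $X_i\le t+\mathbb 1\{X_i>t\}$,
$$\mathbb E\,G\big(X+\tfrac t2\mathbf 1\big)\le G\big(\tfrac{3t}2\mathbf 1\big)+\eta.\tag{5}$$

Now let $Y_1,\dots,Y_m$ be the entries of $\hat y$ in a noisy room. They satisfy $\mathbb EY_i^2=1/(8n)$ and $\mathbb EY_i^4\le3(\mathbb EY_i^2)^2$. Hölder's inequality gives
$$\mathbb E|Y_i|\ge\frac{(\mathbb EY_i^2)^{3/2}}{(\mathbb EY_i^4)^{1/2}}\ge\frac1{\sqrt{24n}}\ge\frac{3t}2.$$
The $Y_i$ are independent and symmetric, so monotonicity and Jensen's inequality give
$$G\big(\tfrac{3t}2\mathbf 1\big)\le\mathbb E\,G(|Y_1|,\dots,|Y_m|)=\mathbb E\,\Phi(0,Y^{(j)}).\tag{6}$$
Combine (4), (5) and (6), using $G(0)=\mathbb E\,\Phi(0,Y^{(j-1)})$ and $\eta\le B$. □

### B.4 An accurate choice of room limits the potential

**Lemma 3.** *With $L=\lceil2\log_2n\rceil$, we have $\mathbb E\,\Phi(0,Y^{(M)})\le(2L+4)B$.*

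*Proof.* Put $h(b)=\mathbb E\,\Phi(b,Y^{(M)})-b$. Take the instance of level $b\le1/4$ in which rooms $1,\dots,M$ are noisy. Here $y=0$, so Lemma 1(a) gives $b\,\mathbb E[1-\lambda_0]\le B$. Lemma 1(c) with $(b',y')=(2b,\hat y)$ then gives
$$h(b)\le h(2b)+2B.\tag{7}$$

Next take $b=1/4$. The vector $\hat y$ vanishes in room $0$ and has entries of size at most $1/2$. Hence $\mathbb E[v\cdot\hat y]\le\frac12\mathbb E[1-\lambda_0]\le2B$. Apply Lemma 1(c) with $(b',y')=(1/4,0)$. Since $\Phi(1/4,0)\le1/4$ by (2), we obtain $h(1/4)\le3B$.

Finally, let $b_0=2^{-L-2}$, so that $b_0\le\eta\le B$. By (2) and $L$ applications of (7),
$$h(0)\le h(b_0)+b_0\le h(1/4)+2LB+B\le(2L+4)B.\qquad\square$$

Summing Lemma 2 over $j$ and applying Lemma 3 gives $M(\Gamma-3B)\le(2L+4)B$. Therefore
$$\beta\ge\frac{M}{3M+2L+4}\cdot\frac1{1024\,\alpha n}-2n^{-3/2}.$$
Since $\alpha\le1$ and $M\ge1$, the subtracted term is at most half of the first term once $n$ exceeds an absolute constant. This proves Theorem 1. □

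## C Proof of Theorem 2

Fix $k$ and $q=kd^D$. For functions on the support of $q$, put $\langle g,g'\rangle=\sum_zq(z)g(z)g'(z)$, with norm $\|\cdot\|$. Represent a policy of finite divergence by $u=d^\pi/q-1$. Then
$$J=\langle R,1+u\rangle,\qquad D^k=\tfrac12\|u\|^2,\qquad\|1+u\|^2=1+2D^k.$$
Let $\xi=\hat R-R$ and $\sigma^2=k_{\max}/(4N)$. Since $q(z)/n_z\le4\sigma^2$, Hoeffding's lemma gives
$$\mathbb E\,e^{\langle\xi,g\rangle}\le e^{\sigma^2\|g\|^2/2}\qquad\text{for every fixed }g.\tag{8}$$

We use the following result of Hsu et al. (2012). Suppose that $\mathbb Ee^{g^\top W}\le e^{\|g\|_2^2/2}$ for all $g$, and let $\Sigma$ be positive semidefinite. Then, with probability at least $1-e^{-x}$,
$$W^\top\Sigma W\le\operatorname{tr}\Sigma+2\sqrt{x\operatorname{tr}\Sigma^2}+2x\|\Sigma\|_{\rm op}\le2\operatorname{tr}\Sigma+3x\|\Sigma\|_{\rm op}.\tag{9}$$

Apply (8) with $g$ a constant function. Apply (9) with $W_z=2\sqrt{n_z}\,\xi(z)$, $\Sigma=\mathrm{diag}(q(z)/(4n_z))$ and $x=\ell$. With probability at least $1-2\delta$, for all $k\in\mathcal K$,
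$$|\langle\xi,1\rangle|\le\varepsilon,\qquad\|\xi\|^2\le\frac1{2n}+\varepsilon^2.$$
We also have $|\langle\xi,u\rangle|\le\|\xi\|^2/\alpha+\alpha\|u\|^2/4$. Hence, for all $\pi$ and $k$,
$$|\hat J(\pi)-J(\pi)|\le E+\frac\alpha2D^k(\pi),\qquad\text{where } E=\varepsilon+\frac1{2\alpha n}+\frac{\varepsilon^2}\alpha.$$
It follows that, for all $\pi$ and $k$,
$$J(\hat\pi)\ge\hat J(\hat\pi)-\tfrac\alpha2D^{\hat k}(\hat\pi)-E\ge\hat J(\pi)-\tfrac\alpha2D^k(\pi)-E\ge J(\pi)-\alpha D^k(\pi)-2E.\qquad\square$$

## D Proof of Theorem 3

We keep the notation of Appendix C and first treat one weight on one dataset. The feasible set is $U=\{u\in\mathcal A:u\ge-1\}$, where $\mathcal A$ is the affine space defined by the Bellman flow equations.

Put $\tau=\alpha/2$. Let $\bar u$ maximize $\langle R,u\rangle-\tau\|u\|^2$ over $U$, and let $\hat u$ maximize $\langle\hat R,u\rangle-\frac\tau2\|u\|^2$ over $U$. These are the population solution with coefficient $\alpha$ and the empirical solution with coefficient $\alpha/2$.

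**Lemma 4.** *If $\alpha^2n\ge32\kappa\log(2|\mathcal Z|/\delta)$, then with probability at least $1-4\delta$,*
$$\langle R,\hat u\rangle\ge\langle R,\bar u\rangle-\frac{3\alpha}8\|\bar u\|^2-\frac{35\sigma^2\log(1/\delta)}\alpha
\qquad\text{and}\qquad\|1+\hat u\|\le2+2\|\bar u\|.$$

*Proof.* Let $F=\{z:\bar u(z)<-1/2\}$. Let $V$ be the linear space parallel to $\mathcal A$, and let $V_F$ be its subspace of functions that vanish on $F$. Let $P$ and $P_F$ be the orthogonal projections onto these spaces. None of these objects is random.

The difference $P-P_F$ is an orthogonal projection of rank at most $|F|$. On the support of $q$ we have $\sigma^2/q(z)\le\kappa/(4n)$. Therefore
$$\sigma^2|F|\le\frac\kappa{4n}\sum_{z\in F}q(z)\le\frac\kappa n\|\bar u\|^2\le\frac{\tau^2}8\|\bar u\|^2.\tag{10}$$

*A feasible perturbation.* Let $\mathbb 1_z$ be the indicator of $z$. Then $(P_F\xi)(z)=\langle\xi,P_F\mathbb 1_z\rangle/q(z)$ and $\|P_F\mathbb 1_z\|^2\le q(z)$. By (8), this coordinate is sub-Gaussian with variance proxy $\kappa/(4n)$, and so is $\xi(z)$. Each exceeds $\tau/2$ in absolute value with probability at most $2e^{-\alpha^2n/(8\kappa)}\le\delta/|\mathcal Z|$.

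Thus, with probability at least $1-2\delta$, both $\|P_F\xi\|_\infty$ and $\|\xi\|_\infty$ are at most $\tau/2$. On this event, $\zeta=P_F\xi/\tau$ satisfies $\bar u+\zeta\in U$.

*Comparison of objectives.* Small moves from $\bar u$ along $V_F$ are feasible in both directions, so $\langle R-2\tau\bar u,\zeta\rangle=0$. The empirical objective at $\bar u+\zeta$ therefore equals
$$\langle R,\bar u\rangle-\frac\tau2\|\bar u\|^2+\langle\xi,\bar u+P_F\bar u\rangle+\frac{\|P_F\xi\|^2}{2\tau}.$$
Since $(I-P)\hat u=(I-P)\bar u$, the empirical objective at $\hat u$ is at most
$$\langle R,\hat u\rangle+\langle\xi,(I-P)\bar u\rangle+\frac{\|P\xi\|^2}{2\tau}.$$
The optimality of $\hat u$ now gives
$$\langle R,\hat u\rangle\ge\langle R,\bar u\rangle-\frac\tau2\|\bar u\|^2+\langle\xi,(P+P_F)\bar u\rangle-\frac{\|(P-P_F)\xi\|^2}{2\tau}.\tag{11}$$

Let $x=\log(1/\delta)$. By (8), with probability at least $1-\delta$,
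$$\langle\xi,(P+P_F)\bar u\rangle\ge-2\sigma\|\bar u\|\sqrt{2x}\ge-\frac\tau8\|\bar u\|^2-\frac{16\sigma^2x}\tau.$$
By (8), (9) and (10), with probability at least $1-\delta$,
$$\frac{\|(P-P_F)\xi\|^2}{2\tau}\le\frac{\sigma^2(2|F|+3x)}{2\tau}\le\frac\tau8\|\bar u\|^2+\frac{3\sigma^2x}{2\tau}.$$
Substituting these bounds in (11) proves the first claim.

*The norm bound.* The first-order conditions are
$$\langle R+\xi-\tau\hat u,\bar u-\hat u\rangle\le0,\qquad\langle R-2\tau\bar u,\hat u-\bar u\rangle\le0.$$
Adding them gives $\tau\|\hat u-\bar u\|^2\le\langle\xi+\tau\bar u,\hat u-\bar u\rangle$. Hence $\|\hat u-\bar u\|\le\|\bar u\|+1/2$, and the second claim follows. □

*Proof of Theorem 3.* Each half of the data has the same $d^D$, at least $n/2$ samples per pair, and $\sigma^2=k_{\max}/(2N)$. Condition on the first half and apply (8) to the second. With probability at least $1-\delta$,
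$$|\hat J_2(\hat\pi_k)-J(\hat\pi_k)|\le\varepsilon\sqrt{1+2D^k(\hat\pi_k)}\qquad\text{for all }k\in\mathcal K.$$
Let $k$ attain $J_\alpha$, so that $J_\alpha=\langle R,1+\bar u\rangle-\frac\alpha2\|\bar u\|^2$. Apply Lemma 4 to this weight on the first half. The selection rule gives
$$J(\hat\pi)\ge J(\hat\pi_k)-2\varepsilon\|1+\hat u\|\ge J_\alpha+\frac\alpha8\|\bar u\|^2-\frac{18\varepsilon^2}\alpha-4\varepsilon-4\varepsilon\|\bar u\|.$$
The theorem follows from $4\varepsilon\|\bar u\|\le\frac\alpha8\|\bar u\|^2+32\varepsilon^2/\alpha$. □

## E Proof of Theorem 4

This is a standard change of measure. Put $\Delta=\frac14\sqrt{\log(M+1)/(mn)}$. Under $\mathbb P$, all rooms are noisy. Under $\mathbb P_j$, room $j$ instead has $\mathrm{Ber}(1/2+\Delta)$ rewards. Since that room contributes $2mn$ samples,
$$\mathbb E_{\mathbb P}\big[(d\mathbb P_j/d\mathbb P)^2\big]=(1+4\Delta^2)^{2mn}\le\sqrt{M+1}.$$
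Let $\lambda_j$ be the probability that $\hat\pi$ enters room $j$, and choose $j$ with $\mathbb E_{\mathbb P}\lambda_j\le1/(M+1)$. The Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathbb P_j}\lambda_j\le(M+1)^{-1/4}<0.85.$$
By Markov's inequality, $\mathbb P_j(\lambda_j\le0.9)\ge1/20$.

Under $\mathbb P_j$ we have $J_\alpha=\gamma(1/2+\Delta)$, so $\mathrm{Err}(\hat\pi)=\gamma\Delta(1-\lambda_j)$. On the event $\lambda_j\le0.9$, this is at least $\Delta/20$. The claim follows from $k_{\max}/N=1/(mn)$ and $|\mathcal K|=M+1$. □
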